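# Backjumping over Bounds: IntSat Can Be Exponentially Slower than Enumeration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Between two restarts, a conflict-driven SAT solver never meets more conflicts than there are assignments. We ask whether IntSat, which carries this kind of search over to integer linear programs, has a comparable guarantee, and show that it does not. On a program with four variables and $N$ values per variable it can meet $2^{N-1}$ conflicts, which is doubly exponential in the size of the input. For $n$ variables with domains of width $d$, the worst case is $2^{\Theta(nd)}$ conflicts in general and $2^{\Theta(n\log^2 d)}$ if decisions bisect domains. In particular, the solution-guided bisection heuristic of IntSat can be superpolynomially slower than enumeration. This remains true under any variable selection and restart policy, with all valid linear constraints available, and with a store of $d^{1-\varepsilon}$ learned clauses. A simple test on backjumps restores the enumeration bound.

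**AMS classification:** 90C10

## 1. Introduction

Backtracking has an elementary property that is usually taken for granted: its dead ends are disjoint, so there are never more of them than candidate solutions. Conflict-Driven Clause Learning (CDCL) replaces backtracking by *backjumping*, which discards part of the work already done. Even so, a CDCL solver on $n$ Boolean variables meets at most $2^n$ conflicts between restarts, whether or not it keeps any learned clause.

The IntSat method of Nieuwenhuis, Oliveras and Rodríguez-Carbonell [1, 2] extends CDCL to Integer Linear Programming (ILP). It combines three features:

- any bound that splits a domain can be a decision;
- conflict analysis stops at the first unique implication point (1UIP);
- a backjump is made even when no linear constraint that justifies it can be learned.

Termination is proved in [1] with a lexicographic ordering on the *sums* of the domain sizes. For $n$ variables in $[0,d]$, an argument of this kind gives $2^{nd}$ conflicts, whereas there are only $(d+1)^n$ assignments. The two numbers agree for $d=1$, and one may expect the gap for larger $d$ to be an artefact of the proof. So we ask: *can IntSat be much slower than trying all assignments?*

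It can. The worst-case number of conflicts, for both the resolution-based and the hybrid version, depends on the decisions as follows.

| Decisions | Conflicts in the worst case |
|---|---|
| fix a variable | $2^{O(n\log d)}$ |
| at least halve a domain | $2^{\Theta(n\log^2 d)}$ |
| arbitrary | $2^{\Theta(nd)}$ |

The lower bounds appear already with four variables and thirteen constraints besides the bounds, although ILP in fixed dimension is solvable in polynomial time [3]. They cannot follow from lower bounds on proof size, since enumeration gives a shorter proof. They arise because IntSat refutes the same few points again and again, and no linear constraint can record that it has done so.

The rest of the article is organised as follows. Section 2 recalls IntSat. Section 3 shows the phenomenon on an example (Section 3.1), gives the upper bound (Section 3.2) and reduces the search on our programs to a process on intervals (Section 3.3). The lower bounds follow in Sections 3.4–3.6. Section 4 gives a remedy, Section 5 lists open questions, and Section 6 discusses related work and concludes. The proofs for Section 3 are in the appendices.

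## 2. Preliminaries

### 2.1 Bounds and Propagation

A *program* is a finite set of integer linear constraints $\sum_i a_ix_i\le a_0$ over integer variables, including an initial lower and upper bound for each variable. A set of non-contradictory bounds describes a box. A variable with domain $[l,u]$ has *width* $u-l$. A bound is *fresh* in a box if it removes some, but not all, of its integer points. The negation $\overline B$ of a bound $B$ of the form $x\le a$ is $a+1\le x$, and conversely. Logarithms are to base 2.

A constraint is *false* in a box if no real point of the box satisfies it. It *propagates* on $x_j$ the bound obtained by giving every other monomial its minimum over the box, solving for $x_j$ and rounding.

### 2.2 IntSat

IntSat [1, Section 3] keeps a stack $A$ of bounds, with the initial ones at the bottom. It pushes fresh propagated bounds, each with a *reason set* of earlier bounds, until there are no more or a constraint becomes false. The latter event is a *conflict*. If there is no conflict, IntSat returns a solution when all variables are fixed, and otherwise pushes a fresh bound as a *decision*. Each decision opens a new *level*, and the bounds below the first decision form level 0.

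A conflict at level 0 proves infeasibility. Any other conflict is passed to a *valid* procedure. This writes $A=N\,D\,M$, where $D$ is a decision, and replaces $A$ by $N\,B$, where $B$ is fresh in $N$ and follows from $N$ and the program. It may also learn consequences of the program. Two such procedures are given in [1].

- **Resolution-based.** Start with a *conflicting set* $CS\subseteq A$ in which the constraint is false. Replace the topmost bound of $CS$ by its reason set until only one bound $B_{top}$ of the top level is left. Return to the highest level of the other bounds of $CS$ (level 0 if there are none), and push $\overline{B_{top}}$. The negation of $CS$ is learned as a linear constraint if at most one of its bounds is on a non-binary variable.
- **Hybrid.** Proceed in the same way, but also combine the false constraint with the reason constraints of the replaced bounds, by nonnegative combination and gcd normalisation. The result $CC$ is what is learned. If at some point $CC$ propagates a fresh bound in the part of $A$ below some decision, make an *early backjump* to that part.

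A *restart*, made in place of a decision, pops all positive levels. The *depth* of an execution is the largest number of decisions that are on the stack at the same time.

A decision on a variable of width $w$ is *fixing* if the new width is 0, *halving* if it is at most $w/2$, and *bisecting* if it lies in $[w/2-1,\,w/2]$. All eleven value strategies in [1, Section 4.4] are halving.

Some of our lower bounds allow an extension in the style of lazy clause generation [4]. After a conflict, the solver may keep the final $CS$ as a *nogood* in a store of capacity $K$, with any deletion policy. A nogood is a conflict if the stack implies all its bounds; no $CC$ is computed in this case. If the stack implies all its bounds but one, it propagates the negation of that one. IntSat itself has $K=0$. We write $\kappa=K+1$.

## 3. The Worst Case of IntSat

### 3.1 The Repetition Problem

For $d\ge5$, consider the following constraints on $x_1,\dots,x_4$:

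$$
\begin{aligned}
E_{ij}:&\quad (d-1)\,x_i\le d\,x_j \qquad (i\ne j),\\
G:&\quad 2d\,(x_3+x_4)\le(2d-1)(x_1+x_2).
\end{aligned}
$$

With the bounds $0\le x_i\le d$ they form the program $F_d$, which is feasible. With the bounds $1\le x_i\le d-2$ they form the program $U_d$. The latter is infeasible: in this range the $E_{ij}$ force the four integers to be equal, and then $G$ fails.

**Example 3.1.** In $U_6$ all domains are $[1,4]$. We decide $x_1\le3$, then $2\le x_1$, then $x_1\le2$. The stack becomes:

| level | bounds | reason set |
|---|---|---|
| 3 | $x_2\le2$ | $\{x_1\le2\}$ |
| 3 | $x_1\le2$ | decision |
| 2 | $2\le x_2,\ 2\le x_3,\ 2\le x_4$ | $\{2\le x_1\}$ |
| 2 | $2\le x_1$ | decision |
| 1 | $x_2\le3,\ x_3\le3,\ x_4\le3$ | $\{x_1\le3\}$ |
| 1 | $x_1\le3$ | decision |
| 0 | initial bounds | $\emptyset$ |

Now $G$ is false. Conflict analysis ends with $\{x_1\le2,\ 2\le x_3,\ 2\le x_4\}$ and pushes $3\le x_1$ on level 2, so the value 2 has been refuted.

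After propagation $G$ is false again. This time the analysis ends with $\{3\le x_1,\ x_1\le3,\ x_2\le3\}$ and pushes $x_1\le2$ on level 1. The value 3 has been refuted, but *the value 2 is back in the domain*.

If we go on alternating upper and lower decisions, the conflicts occur at the values $2,3,2,1,3,2,3,4$.

### 3.2 An Upper Bound

Let $\beta(W,h)=\sum_{j=0}^{h}\binom Wj$. The next theorem is a quantitative form of the termination argument in [1].

**Theorem 3.2.** *Let $W$ be the sum of the initial widths. With any valid procedure, an execution without restarts and of depth at most $h$ has at most $\beta(W,h)$ conflicts. In particular, for $n$ variables of width at most $d$, the number of conflicts is at most*

1. *$2^{nd}$ for arbitrary decisions;*
2. *$(ed)^{n(\lfloor\log d\rfloor+1)}$ for halving decisions;*
3. *$(ed)^n$ for fixing decisions.*

*Proof.* See Appendix A. ∎

### 3.3 Propagation and Backjumping on Cubes

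Let $Q$ be the convex hull of the origin and the points

$$
\begin{aligned}
z^1&=(d,\,d-1,\,d-1,\,d-1), & z^2&=(d-1,\,d,\,d-1,\,d-1),\\
z^3&=(d,\,d,\,d-1,\,d), & z^4&=(d,\,d,\,d,\,d-1).
\end{aligned}
$$

All five are solutions to $F_d$. A constraint is *$Q$-valid* if it holds on $Q$. Thus every linear consequence of $F_d$ is $Q$-valid, including the facets of its integer hull. The following lemma explains why such constraints do not help.

**Lemma 3.3.** *Let $C$ be $Q$-valid, and let $l,u,a$ be integers.*

1. *If $0\le l<u\le d$, then $C$ is not false in $[l,u]^4$ and propagates no fresh bound there.*
2. *Let $1\le a\le d-2$, and let $H$ be a set of bounds that hold at $(a,a,a,a)$. If $C$ is false in $H$, then $H$ contains $x_1\le a$, $x_2\le a$, $a\le x_3$ and $a\le x_4$.*

*Proof.* See Appendix B. ∎

The description of IntSat leaves open the order of propagation and the choice of reason sets. We use the following conventions.

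**Definition 3.4.** An execution of either version of IntSat on $F_d$ or $U_d$ is *standard* if:

1. Reason sets and initial conflicting sets consist of current bounds. For a constraint, these are the strongest bounds that determine the minima of the monomials used, one per monomial. For a nogood, they are the strongest bounds that imply the members used.
2. The two-variable constraints $E_{ij}$ have priority in propagation.

In a standard execution we also allow arbitrary further $Q$-valid constraints to be added, and deleted again, at any time.

A *move* consists of pushing one bound, by a decision, a backjump or a nogood, together with the propagations by the $E_{ij}$ that follow. It is *inner* if the constant of that bound lies in $[1,d-2]$. On $U_d$ all moves are inner.

**Lemma 3.5.** *In a standard execution, the following hold as long as all moves are inner.*

1. *Before each move the stack describes a cube $[l,u]^4$ with $l<u$. The move raises $l$ or lowers $u$, and it ends in a conflict if and only if it makes $l=u$. There are no other propagations or conflicts.*
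2. *Each positive level contains only lower bounds or only upper bounds. Accordingly, we call it a lower or an upper level.*
3. *After a conflict in an upper level, the backjump returns to the highest lower level, or to level 0 if there is none, and raises $l$ by one. The symmetric statement holds for a conflict in a lower level.*
4. *A move made by a nogood shifts $l$ or $u$ by one. At most $K$ such moves occur in a row.*

*Proof.* See Appendix B. ∎

### 3.4 Arbitrary Decisions

The *zigzag* strategy is the one in Example 3.1. It picks any variable $x_i$, with domain $[l,u]$. It decides $x_i\le\min(u-1,\,d-2)$ if the number of decisions on the stack is even, and $l+1\le x_i$ if it is odd.

**Theorem 3.6.**

1. *For $K=0$ and without restarts, every standard zigzag execution on $U_d$ has exactly $2^{d-3}$ conflicts. For every $h\ge1$, some standard execution on $U_d$ of depth at most $h$ has exactly $\beta(d-3,h)$ conflicts.*
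2. *Let $d\ge5\kappa$. Under any restart policy, every halting standard zigzag execution on $F_d$ has at least $2^{\lfloor(d-1)/\kappa\rfloor-2}$ conflicts.*

*Proof.* See Appendix C. ∎

So the formula of Theorem 3.2 is attained at every depth, with $W/4$ in place of $W$. With domains $[1,100]$, for instance, there are $10^8$ assignments and $2^{99}$ conflicts. As the programs have $O(\log d)$ bits, the running time is doubly exponential in the size of the input.

### 3.5 Bisecting Decisions

Zigzag is not among the strategies implemented in [1], so we now turn to those that are. A bisecting decision on a domain $[l,u]$ is *guided by $v$* if it is an upper bound when $v<(l+u)/2$ and a lower bound when $v>(l+u)/2$. Ties may be broken in any way. This covers strategies (10) and (11) of [1] in their bisecting form, where $v$ comes from the last solution or from one supplied by the user.

**Theorem 3.7.** *Let $m\ge1$ be an integer and $d\ge32^{m+1}\kappa$. Under any variable selection and restart policy, every halting standard execution on $F_d$ whose decisions are guided by $v=\lfloor d/3\rfloor$ has at least $2^{m(5m-1)/2}$ conflicts. As $d/\kappa$ grows, this gives*

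$$2^{(1/10-o(1))\log^2(d/\kappa)}.$$

*Proof.* See Appendix C. ∎

For $K\le d^{1-\varepsilon}$ the bound is superpolynomial in the number $(d+1)^4$ of assignments.

The guiding point can be an actual solution. Add a binary variable $b$ to be minimised, and add $2d\,b$ to the right-hand side of $G$. Then $(v,v,v,v,1)$ is feasible, and improving on it means solving $F_d$.

The theorem also applies to strategy (3), which always keeps the lower half. Rewrite $F_d$ in the variables $x_1-v$, $v-x_2$, $x_3-v$, $x_4-v$, and always select a variable with the largest upper bound. In the original variables, these decisions are guided by $v$.

One may hope that another bisecting heuristic, such as phase saving or a random choice of side, has a polynomial guarantee. For IntSat as specified in [1], none has. Let $L_d$ consist of two copies of $U_d$, on variables $x_i$ and $y_i$, and the two links

$$3(y_1-y_3)+(x_1-x_3)\le-3,\qquad 3(x_1-x_3)+(y_1-y_3)\le-3.$$

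**Theorem 3.8.** *Let $m\ge1$ be an integer, $d\ge4^{m+1}+5$ and $K=0$. Fix either version of IntSat, any heuristic that makes bisecting decisions, and any restart policy. Then the propagations and the initial conflicting sets can be chosen so that the execution on $L_d$ does not halt before it has had $2^{m^2}$ conflicts. As $d$ grows, this gives $2^{(1/4-o(1))\log^2d}$.*

*Proof.* See Appendix C. ∎

The two theorems quantify differently. Theorem 3.7 fixes the value strategy and covers all standard executions. Theorem 3.8 covers all bisecting heuristics, but chooses the order of propagation and puts one superfluous bound in the conflicting sets, as [1] permits.

### 3.6 Extension to More Variables

Backjumps also erase the work done on unrelated variables. As a result, the costs of independent subproblems can multiply.

**Theorem 3.9.** *Let $n\ge4$ and let $d$ be sufficiently large. For either version of IntSat, the largest number of conflicts in an execution without restarts, over programs with $n$ variables of width at most $d$, is $2^{\Theta(nd)}$. If decisions must be halving, or bisecting, it is $2^{\Theta(n\log^2d)}$. All implied constants are absolute.*

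*Proof.* See Appendix C. ∎

## 4. Guarded Backjumps

The enumeration bound can be recovered without restricting decisions and without storing nogoods. Let $|A|$ be the number of integer points in the box of $A$. The *open volume* of $A$ is

$$\omega(A)=|A|+\sum_{A=N\,D\,M}|N\,\overline D|,$$

with one term for each decision $D$. It counts the points in the current box and in the branches not yet entered.

The *guarded* form of a valid procedure computes the new stack $A'$ and the learned constraints as usual. If $\omega(A')\ge\omega(A)$, it returns $N\,\overline D$ instead of $A'$, where $A=N\,D\,M$ and $D$ is the last decision. The reason set of $\overline D$ is $N$.

**Theorem 4.1.** *The guarded form of a valid procedure is valid. With it, the number of conflicts between restarts is at most the number of integer points in the initial box. If all variables are binary, the guard never changes a backjump.*

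*Proof.* As $D$ is fresh in $N$, so is $\overline D$. The program, $N$ and $D$ imply the bounds of $M$, and hence a conflict. So $\overline D$ follows from the program and $N$, which proves validity.

A decision leaves $\omega$ unchanged and a propagation decreases it. An accepted backjump decreases it by definition, and the alternative decreases it by $|A|\ge1$. Since $\omega$ is always positive, the number of conflicts, including a final one at level 0, is at most its initial value.

Finally, let all variables be binary, and consider a backjump from $A=N\,D\,M$ to $A'=N\,B$. Then $|N\,B|=|N|/2=|N\,\overline D|$, so $\omega(A)-\omega(A')\ge|A|\ge1$. ∎

The last step shows why SAT solvers do not have this problem. An asserted literal removes half of a box, while an asserted bound may remove only a thin slice.

## 5. Future Work

We do not know whether there are programs in fixed dimension on which *every* bisecting execution is superpolynomial in $d$. Nor do we know whether Theorem 3.8 holds when conflicting sets must consist of current bounds, as in Definition 3.4.

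All our results concern the worst case. Experiments are needed to learn how often the open volume grows on real instances, and whether the guard is worth the backjumps that it rejects.

## 6. Related Work and Conclusions

The closest earlier result is the termination theorem of [1], which extends the ordering of [5]. Theorem 3.2 only counts along that ordering. To our knowledge, no lower bound beyond the number of assignments was known for IntSat.

CutSat [6] allows only fixing decisions, and lifting this restriction is one of the motivations of [1]. Our results show that, for IntSat, the restriction has a worst-case benefit. The divergent runs of CutSat found in [7] rely on unbounded variables. Slow bound propagation [8] is also a different effect, as one round of propagation pushes at most $W$ bounds.

Stronger cut-based conflict analysis has been developed in [9], where general integer variables are identified as an obstacle. On $F_d$, adding better linear constraints to IntSat cannot help, since standard executions may already use all of them.

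It is known that look-back techniques can interact badly with other parts of a search [10, 11], and that limiting the clause database can slow CDCL down [12]. Those results compare searches with one another, or with short proofs. Here the number of conflicts is exponential in the size of the search space itself.

Some ingredients have classical counterparts. The long thin lattice polytope $Q$ is in the spirit of Reeve's tetrahedra [13]. The growth $d^{\Theta(\log d)}$ is that of the recurrence $f(d)=f(d-1)+f(\lfloor d/2\rfloor)$ [14]. The open volume resembles the weights used to estimate the progress of backtracking [15].

In conclusion, backjumping over bounds preserves the termination of CDCL but not its bound on the number of conflicts. With arbitrary decisions the loss is a full exponential, and with bisection it is quasi-polynomial.

## Appendix A. Proof of the Upper Bound

*Proof of Theorem 3.2.* Suppose that level $t$ is on top, that the widths sum to at most $w$, and that at most $r$ decisions will ever lie above level $t$ at the same time. We claim that at most $\beta(w,r)$ conflicts occur until level $t$ is popped or the execution ends, counting the conflict that causes this.

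We use induction on $w$. Propagation only reduces widths. If it leads to a conflict or a solution, the count is at most $1\le\beta(w,r)$. Otherwise a decision is made, so $w,r\ge1$. By induction, the new level accounts for at most $\beta(w-1,r-1)$ conflicts. If the execution continues and level $t$ survives, that level receives a fresh bound, and at most $\beta(w-1,r)$ further conflicts occur. Pascal's rule gives

$$\beta(w-1,r-1)+\beta(w-1,r)=\beta(w,r).$$

The case $t=0$ is the main statement, and item 1 follows from $\beta(W,h)\le2^W$. A stack holds at most $\lfloor\log d\rfloor+1$ halving decisions per variable, and at most one fixing decision per variable. Items 2 and 3 then follow from $\beta(nd,h)\le(end/h)^h$, valid for $1\le h\le nd$. ∎

## Appendix B. Proofs of the Lemmas on Cubes

*Proof of Lemma 3.3.* For the first claim, consider the points $\frac ud z^k$ and $\frac l{d-1}z^k$ of $Q$. The coordinates of the former are $u$ or $u-u/d\ge u-1$. Those of the latter are $l$ or $l+l/(d-1)\le l+1$. Hence all these points lie in $[l,u]^4$. Each coordinate equals $d$ in some $z^k$ and $d-1$ in another, so the points meet all eight facets of the cube. As they satisfy $C$, the constraint is not false and cannot tighten any bound.

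For the second claim, let $i\in\{1,2\}$. The point $\frac a{d-1}z^i\in Q$ differs from $(a,a,a,a)$ only in coordinate $i$, which lies in $(a,a+1)$. It must violate a bound of $H$, and the only candidate is $x_i\le a$. For $i\in\{3,4\}$, the point $\frac adz^i\in Q$ differs only in coordinate $i$, which lies in $(a-1,a)$. Hence $H$ contains $a\le x_i$. ∎

*Proof of Lemma 3.5.* A *point nogood at $a$* consists of at least one bound $a\le x_i$, at least one bound $x_j\le a$, and nothing else. We argue by induction along the execution, with two further invariants:

- all constraints other than the initial bounds are $Q$-valid;
- every stored nogood is a point nogood at the value where its conflict occurred.

The initial bounds are on the stack, so they are never false and propagate nothing fresh.

*Propagation within a move.* Let $1\le b\le d-2$. From $x_i\le b$, constraint $E_{ji}$ propagates $x_j\le\lfloor b+b/(d-1)\rfloor=b$. From $b\le x_i$, constraint $E_{ij}$ propagates the lower bound $\lceil b-b/d\rceil=b$ on $x_j$. From the bounds of the previous cube these constraints propagate nothing fresh. So a move copies its first bound to the other variables, and the reason set of each copy is one earlier bound of the same move.

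We treat a move that lowers $u$ to $b$; the other case is symmetric.

*Case $l<b$.* Throughout the move, the box contains $[l,b]^4$. No constraint is false, by Lemma 3.3(1). No point nogood is a conflict, as this would need $b\le a\le l$. When the move ends, the box is $[l,b]^4$ and no constraint propagates.

*Case $l=b=a$.* Constraint $G$ is false once $x_1\le a$ and $x_2\le a$ have been pushed, so a conflict occurs during the move. If the conflict is a constraint, Lemma 3.3(2) and Definition 3.4 give

$$CS=\{x_1\le a,\ x_2\le a,\ a\le x_3,\ a\le x_4\}.$$

If it is a stored nogood, that nogood is at $a$ and equals $CS$. In both cases $CS$ is a point nogood at $a$.

Suppose that the top level is positive; it is then an upper level. The upper bounds of $CS$ were pushed in this move. Its lower bounds all belong to level $s$, the highest lower level, or level 0 if there is none. Conflict analysis therefore only replaces copies, and it ends with one bound $x_k\le a$ together with those lower bounds. This is again a point nogood at $a$.

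The resolution-based version learns no linear constraint from it. In the hybrid version, $CC$ is obtained from $Q$-valid constraints. It is $Q$-valid even after normalisation, because the vertices of $Q$ are integral. The part of the stack below any decision describes a cube of positive width, so Lemma 3.3(1) rules out an early backjump. Hence $a+1\le x_k$ is pushed on level $s$. This proves item 3 and preserves item 2.

*Moves made by nogoods.* Suppose that a point nogood at $a$ propagates a fresh lower bound $a+1\le x_j$ in $[l,u]^4$. Freshness gives $a\ge l$. The lower bounds of the nogood are implied, so $a\le l$. Thus $a=l$, and the move raises $l$ by one.

To preserve item 2, we must show that the top level is not an upper level. Suppose that it is, and define $s$ as before. When the present level $s+1$ was opened, the lower end was already $l$ and propagation was complete. So the nogood was not in the store, and it comes from a later conflict at $l$. No lower level lay above $s$ at that conflict, since the lower end was still $l$. By item 3 the conflict popped level $s+1$, a contradiction. Propagated upper bounds are symmetric.

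Finally, consecutive nogood moves use nogoods at different values, and nothing enters the store between conflicts. So there are at most $K$ of them. ∎

## Appendix C. Proofs of the Lower Bounds

By Lemma 3.5, a backjump pops a maximal block of positive levels of the same type at the top of the stack. In the absence of restarts, this gives the following fact.

> **(R)** Let $t$ and $t+1$ be positive levels of opposite types. The conflict that pops level $t+1$ returns to level $t$. Before the next decision or conflict, the end controlled by level $t$ advances by at least 1 and at most $\kappa$.

Restarts on $F_d$ are handled in the same way in Theorems 3.6 and 3.7. In both, the first two decisions are inner and bring the interval inside $[1,d-2]$. Until a conflict first pops level 2, all moves are therefore inner. During this time level 0 does not change, since no stored nogood is at $0$ or $d$, and the execution cannot halt. So a halting execution contains a stretch without restarts that begins at $[0,d]^4$ and ends when a conflict pops level 2. We count only the conflicts in that stretch.

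*Proof of Theorem 3.6.* For the first claim, follow zigzag, except that the $h$-th decision on the stack is strengthened so as to make $l=u$. Only upper decisions are made on level 0, so it behaves as a lower level.

Let $g(w,r)$ be the number of conflicts until the top level is popped or the execution ends, when $u-l=w$ and $r$ more decisions are allowed. Lemma 3.5 gives $g(0,r)=1$ and, for $w\ge1$ and $r\ge2$,

$$g(w,1)=1+g(w-1,1),\qquad g(w,r)=g(w-1,r-1)+g(w-1,r).$$

Hence $g(w,r)=\beta(w,r)$, and the initial width is $d-3$. For $h\ge d-3$ the strategy is zigzag itself, and $\beta(d-3,h)=2^{d-3}$.

For the second claim, suppose that propagation stops in a level $t\ge2$ with $u-l\ge j\kappa$. We show by induction on $j$ that popping this level takes at least $2^j$ conflicts. This is clear for $j=0$. For $j\ge1$, the next decision opens a level of the opposite type, in which propagation stops at width at least $(j-1)\kappa$. Popping it takes at least $2^{j-1}$ conflicts. By (R), propagation then stops in level $t$ at width at least $(j-1)\kappa$, and at least $2^{j-1}$ more conflicts are needed.

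After the first two decisions and their propagations, the width is at least $d-3-2K=d-1-2\kappa$. The claim follows. ∎

*Proof of Theorem 3.7.* Consider a moment at which a decision is about to be made on top of a level $t\ge2$. Put

$$(p,q)=\begin{cases}(v-l,\ u-v)&\text{if level $t$ is lower,}\\ (u-v,\ v-l)&\text{if level $t$ is upper.}\end{cases}$$

Call the moment a *turn* if the decision has the type opposite to that of level $t$. This is so if $p<q$, and only if $p\le q$. Let $T(P)\ge1$ be the least number of conflicts in which the top level can be popped, starting from a turn with $p\ge P$. We claim that

$$T(P)\ge\frac P{16\kappa}\,T(P/32)\qquad\text{for }P\ge64\kappa.\tag{1}$$

By symmetry, let level $t$ be lower, and consider the successive decisions made directly on top of it. By (R), $q$ stays fixed while $p$ decreases by between 1 and $\kappa$ each time. So all these moments are turns, and the level survives at least while $p>0$.

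Fix one of them with $P/2\le p\le P$. It starts a sequence of upper decisions. Let $w_0=p+q$, and let $w_i$ be the width after the $i$-th of these decisions and its propagations. Then

$$w_{i-1}/2-\kappa\le w_i\le w_{i-1}/2.$$

An upper decision requires $w_{i-1}\ge2p$. Hence $w_i\ge p-\kappa>0$, and no conflict interrupts the sequence.

Let the $j$-th upper decision be the last one. It is followed by a lower decision, that is, by a turn, whose parameter is $p'=w_j-p$. Define

$$r_j=\frac q{2^j-1},\qquad \delta=\frac{w_0}{2^j}-p=(1-2^{-j})(r_j-p).$$

From $2p\le w_{j-1}\le w_0/2^{j-1}$ we get $\delta\ge0$, and so $r_j\ge p$. From $w_j\ge w_0/2^j-2\kappa$ we get

$$p'\ge\delta-2\kappa\ge\frac{r_j-p}2-\frac P{32}.$$

Therefore $p'\ge P/32$ unless $r_j\in[p,\,p+P/8)$.

The numbers $r_1,r_2,\dots$ depend only on $q$ and satisfy $r_j>2r_{j+1}$. At most one of them lies in $[P/2,P]$. So we can choose $c\in\{P/2,\,3P/4\}$ such that $[c,\,c+P/4)$ contains none. Then every $p\in[c,\,c+P/8]$ gives $p'\ge P/32$.

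Since $p$ starts at $P$ or more and decreases in steps of at most $\kappa$, it takes at least $\lfloor P/(8\kappa)\rfloor\ge P/(16\kappa)$ values in this interval. Each of them costs at least $T(P/32)$ conflicts before level $t$ is on top again. This proves (1), and by iteration

$$T(2\kappa\cdot32^m)\ge\prod_{k=1}^m2^{5k-3}=2^{m(5m-1)/2}.$$

It remains to examine the start of the stretch, where $d\ge1024\kappa$. The first decision is an upper bound and leads to $u\in[d/2-\kappa,\,d/2]$. As $v>u/2$, the second is a lower bound, and it leads to $l\in[d/4-\kappa,\,d/4+\kappa]$. In level 2 we then have

$$d/16\le d/12-2\kappa\le p\le d/12+\kappa<d/6-\kappa\le q.$$

This is a turn with $p\ge d/16\ge2\kappa\cdot32^m$, as required. ∎

*Proof of Theorem 3.8.* Call the two copies of $U_d$ blocks 0 and 1. We give the $E_{ij}$ priority and use current bounds in reason sets. Then, after each bound has been copied within its block, the box is a product of two cubes. Let their widths be $w_x$ and $w_y$. Every learned constraint will involve one block and be $Q$-valid for it, so Lemma 3.3 applies to each block.

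Suppose that both widths are positive, and let the cube of $y$ be $[l,u]^4$. The first link is not false and propagates nothing fresh on $x$. On $y$ it propagates

$$y_1\le u-1+\lfloor w_x/3\rfloor\qquad\text{and}\qquad l+1-\lfloor w_x/3\rfloor\le y_3.$$

The second link is symmetric. Thus nothing propagates if both widths are at least 3. If one block has width 1 or 2, we can shrink the other by one, at either end, by propagation.

We arrange that decisions are made only when both widths are at least 3, and that the following holds.

> **(R′)** A conflict in level $t\ge1$ returns to level $t-1$ and reduces the width of block $(t-1)\bmod2$ there by exactly one.

After a bisecting decision, or a backjump as in (R′), both widths are still positive. Suppose that one of them is now at most 2, in a level $t\ge1$. Name the blocks so that block $(t-1)\bmod2$ is $y$. Backjumps into level $t$ have affected only $x$, and the decision of level $t$ has moved at most one end of $y$. Hence some end of $y$ has not moved in level $t$. Say that it is the lower end $a$; the other case is symmetric.

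If $w_x\ge3$, then $w_y\le2$, and we first shrink $x$ to width 2. Next we shrink $y$ from above to $[a,a+1]^4$. Finally we propagate $y_1\le a$, and from it $y_2\le a$. No conflict appears before this last step: Lemma 3.3 covers the constraints of the blocks, and the minima of the links do not depend on the upper bound of $y_1$.

Now the copy of $G$ on $y$ is false. As conflicting set we take

$$\{y_1\le a,\ y_2\le a,\ a\le y_3,\ a\le y_4\},$$

together with the decision of level $t-1$ if $t\ge2$. One step of analysis leaves $y_1\le a$ as the only bound of level $t$. The resolution-based version learns nothing. In the hybrid version $CC$ is $Q$-valid for $y$, so there is no early backjump. Hence $a+1\le y_1$ is pushed on level $t-1$, which is (R′).

We claim that a positive level that starts with both widths at least $2\cdot4^k$ takes at least $2^{k^2}$ conflicts to pop, in the absence of restarts. This is clear for $k=0$. For $k\ge1$, put $w=2\cdot4^k\ge8$. By (R′), at least $w/4$ decisions are made directly on top of this level while both widths are at least $3w/4$. Each opens a level with both widths at least $3w/8-1\ge w/4$. By induction, the number of conflicts is at least

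$$2^{2k-1}\cdot2^{(k-1)^2}=2^{k^2}.$$

The execution cannot halt, and level 0 cannot change, until a conflict pops level 1. Until then, level 1 always starts with both widths at least $(d-3)/2-1\ge2\cdot4^m$. The theorem follows. ∎

*Proof of Theorem 3.9.* The upper bounds are in Theorem 3.2. For the lower bounds, take a standard execution on $F_d$ with $K=0$, without restarts or added constraints, in which the chosen conflict is always $G$. By Lemma 3.3(2), $G$ is false whenever any constraint is, so this is possible. Follow the execution until level 2 is popped. Let it have $T$ conflicts and depth $h$. With zigzag, $T\ge2^{d-3}$ and $h\le d$. With guided bisection, $T\ge2^{\Omega(\log^2d)}$ and $h\le\log d+1$.

Call a decision *fatal* if its move ends in a conflict. Conflicts come in unbroken sequences, each started by a fatal decision. A sequence has length at most $h$, because each conflict pops a level. Cut the execution just before its last fatal decision, and call the result $X$. It contains $c\ge T/h-1$ fatal decisions, and all its backjumps return to positive levels.

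On $k$ disjoint copies of $F_d$, define partial executions $X_k$ as follows. Let $X_1=X$. For $k>1$, perform $X$ on copy $k$, and immediately before each fatal decision insert $X_{k-1}$ on the other copies.

The inserted part changes only levels that it has opened itself. The fatal decision that follows has a conflicting set within copy $k$. Its backjump therefore returns to a level opened before the insertion, which restores the other copies to their initial boxes. Every learned constraint involves one copy and is $Q$-valid for it. By Lemma 3.3, it causes no early backjump and does not prevent any later step.

So $X_k$ is a legal partial execution with at least $c^k$ conflicts, and it can be continued to a complete one. Taking $k=\lfloor n/4\rfloor$, and fixing any remaining variables by their initial bounds, gives $2^{\Omega(nd)}$ and $2^{\Omega(n\log^2d)}$ conflicts, respectively. ∎
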